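# UNIFORMLY UNIMPROVABLE ESTIMATION OF INVERSE COVARIANCE MATRICES OF NORMAL POPULATIONS

Claude

*Autonomous unpublished manuscript*

We find when the inverse covariance matrix of an $n$-dimensional normal population can be estimated from $N>n$ observations as well as by the best correction of the sample eigenvalues. The excess quadratic risk, measured relative to $\operatorname{tr}\Sigma^{-2}$, can be made to vanish uniformly over all $\Sigma>0$ if and only if $(N-n)/\log N\to\infty$. For $N-n\ge10$, one explicit estimator attains the minimax excess risk within a factor $O(\log N)$, and within a constant factor if also $N-n\le n^{1/4}$. It remains asymptotically unimprovable for non-normal populations under the assumptions of Serdobolskii [1, Chapter V].

Let $C$ be the centered sample covariance matrix with divisor $N$. Put
$$k=N-n\ge1,\quad W=NC,\quad \Omega=\Sigma^{-1},\quad T=\operatorname{tr}\Omega,\quad S=\operatorname{tr}\Omega^2 .$$
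Let $\ell_1\le\dots\le\ell_n$ and $u_1,\dots,u_n$ be the eigenvalues and eigenvectors of $W$, and write $\boldsymbol\ell=(\ell_i)$, $U=(u_i)$ and $\|A\|^2=\operatorname{tr}A^2$. Among matrices with these eigenvectors, the closest to $\Omega$ is the unobservable matrix
$$\Omega^\circ=\sum_i d_iu_iu_i^T,\qquad d_i=u_i^T\Omega u_i .$$
For each sample it is at least as good as every generalized ridge estimator of [1]. Define the relative excess risk and its minimax value by
$$\mathcal D(\widehat\Omega,\Sigma)=S^{-1}\,\mathbf E\big(\|\widehat\Omega-\Omega\|^2-\|\Omega^\circ-\Omega\|^2\big),\qquad \rho(n,N)=\inf_{\widehat\Omega}\sup_{\Sigma>0}\mathcal D(\widehat\Omega,\Sigma). \tag{1}$$
Here the population is normal and the infimum is over all estimators calculated from $C$.

The signs $\lesssim,\gtrsim,\asymp$ denote inequalities up to absolute constants. We prove that for all $N>n$
$$\min\Big\{\frac1{k^{2/3}},\frac{N^{1/3}}{k^{4/3}}\Big\}\lesssim\rho(n,N)\lesssim\min\Big\{1,\Big(\frac{\log N}k\Big)^{2/3},\frac{N^{1/3}\log N}{k^{4/3}}\Big\}, \tag{2}$$
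and that
$$\rho(n,N)\asymp\min\{1,(k^{-1}\log N)^{2/3}\}\quad\text{if } k\le n^{1/4}. \tag{3}$$
For $k>n^{1/4}$ we do not close the logarithmic gap in (2).

Theorem 5.3 of [1] gives asymptotic optimality without a rate. It assumes $n/N\to y<1$ and a convergent spectrum of $\Sigma$ in a fixed segment, and its smoothing parameter vanishes only after $n\to\infty$. The same limit function was found by Ledoit and Péché [2] and estimated by Ledoit and Wolf [3]. Ding, Li and Yang [4] found the limits of individual $d_i$. Lin and Pan [5] obtained rates for such overlaps, of order $N^{-1+\varepsilon}$ for the average squared error, and applied them to shrinkage losses. The papers [4], [5] allow non-normal variables, but need bounded spectra and regular spectral edges separated from zero. The polynomial estimators of [6] also need bounded spectra. In (2) and (3), neither $\Sigma$ nor the ratio $n/N<1$ is restricted. We know of no earlier bounds for (1) as $n/N\to1$.

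## Concave Majorant Estimators of the Inverse Covariance Matrices

Populations are normal everywhere except in Theorem 1. We use two facts about the Wishart distribution [7]. With respect to the Lebesgue and Haar measures, the density of $(\boldsymbol\ell,U)$ is proportional to
$$\prod_i\ell_i^{k/2-1}e^{-d_i\ell_i/2}\prod_{i<j}|\ell_i-\ell_j|. \tag{4}$$
Also, for a fixed vector $v$,
$$v^TW^{-1}v\sim v^T\Omega v/\chi_k^2,\qquad\text{and hence}\quad \mathbf E\sum_i d_i/\ell_i=S/(k-2)\quad(k>2). \tag{5}$$

Let $V$ be the least concave majorant on $(0,\infty)$ of
$$\varphi(x)=k\log x+2\log|\det(xI-W)|.$$
Put $L=c_0\log N$, where $c_0$ is a large absolute constant fixed in Lemma 5. Our estimator is
$$\Gamma(W)=\sum_i\Gamma(\ell_i)u_iu_i^T,\qquad \Gamma(x)=\sup_{x'>x}\frac{V(x')-V(x)-L}{x'-x}. \tag{6}$$
It is equivariant under rotations and changes of scale. The derivative $\varphi'(Nu)$ is exactly the singular function $\Gamma_n^{\rm opt}(u)$ of [1]. We regularize it by monotonicity, an idea that goes back to Stein [8].

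**Remark 1.** Let $f(x)=Q(x)e^{-x}$, where $Q\not\equiv0$ is a polynomial of degree at most $m$, $m\ge1$, non-negative on $[0,\infty)$. Then every maximum point $x_0$ of $f$ on $[0,\infty)$ satisfies $x_0\le4m$, and $|f'|\le7m^2\max f$.

Indeed, $Q\le Q(x_0)e^{-x_0/2}$ on $[0,x_0/2]$, so Chebyshev's bound on the growth of polynomials gives $1\le6^me^{-x_0/2}$. The second claim follows from Markov's inequality $|Q'|\le2m^2\max|Q|$ on segments of length one.

**Remark 2.** We have $0<\Gamma(x)\le8N/x$.

Positivity holds because $V$ is unbounded above. If $0<p<\Gamma(x)$, all maximum points of the concave function $V(t)-pt$ exceed $x$. A maximum point of $\varphi(t)-pt$ is one of them. It is at most $8N/p$ by Remark 1, since $e^\varphi$ is a polynomial of degree at most $2N$.

Denote $\varphi_i(x)=\varphi(x)-2\log|x-\ell_i|$.

**LEMMA 1.** *Let $k\ge2$. There is an absolute constant $c_1$ such that, with probability at least $1-N^{-20}$, for every $i$ we have $\ell_id_i\le N^{c_1}$, and the numbers*
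$$\sup_{x>0}\,[\varphi(x)-d_i(x-\ell_i)],\qquad V(\ell_i),\qquad \varphi_i(\ell_i)+2\log\ell_i$$
*differ by at most $c_1\log N$.*

Proof. Label the eigenvalues at random, and condition on $U$ and on all eigenvalues except $\ell=\ell_i$. A change of scale shifts the three numbers equally, so let $d_i=1$. By (4), the conditional density $q$ of $\ell$ satisfies
$$e^{\varphi(x)-x}=A\,x^2(x-\ell)^2q^2(x),$$
where $A$ does not depend on $x$, and $q^2$ has the form considered in Remark 1.

By that remark, $(1+x)^6q^2(x)$ exceeds half of its maximum on a segment of length $\gtrsim N^{-2}$ in $[0,O(N)]$. Since $\int q=1$, we get
$$q(x)\le N^{O(1)}(1+x)^{-3},\qquad |(q^2)'|\le N^{O(1)}.$$
In particular, $\mathbf P(q(\ell)\le\varepsilon)\le\sqrt\varepsilon\int\sqrt q\le\sqrt\varepsilon N^{O(1)}$. Thus with probability at least $1-N^{-21}$ the values $\ell$, $1/\ell$ and $1/q(\ell)$ are at most $N^{O(1)}$.

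On this event $x|x-\ell|q(x)$ is at most $N^{O(1)}$ everywhere. It is at least $N^{-O(1)}$ at both points $\ell\pm N^{-c}$, for a large constant $c$. Using the concavity of $V$ between these points, we see that each of the three numbers equals $\log A+\ell+O(\log N)$. A union bound over $i$ finishes the proof. □

We first check that (6) retains the conclusion of [1]. Assumptions A–D and (5) of [1, Chapter V] require bounded fourth moments, vanishing variances of normalized quadratic forms, $n/N\to y\in(0,1)$, a convergent spectrum of $\Sigma$ in a fixed segment of $(0,\infty)$, and bounded $\mathbf E\,n^{-1}\operatorname{tr}C^{-6}$.

We quote the following from Lemma 5.1 and Theorem 5.3 there. The spectral distributions $F_n$ of $C$ converge in probability to a law $F$ with compact support in $(0,\infty)$, determined by $y$ and the limit spectrum of $\Sigma$. The function $g(w)=\int(w-u)^{-1}dF(u)$ has continuous boundary values on $(0,\infty)$. Put
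$$\Gamma^{\rm opt}(u)=\frac{1-y}u+2y\operatorname{Re}g(u),\qquad \Gamma_{n\varepsilon}(u)=\operatorname{Re}\Big[\frac{k/N}{u-\mathrm i\varepsilon}+\frac{2n}N\int\frac{dF_n(t)}{u-\mathrm i\varepsilon-t}\Big].$$
Then, with $R^{\rm opt}=\lim S/n-\int(\Gamma^{\rm opt})^2dF$,
$$\lim_{\varepsilon\to+0}\ \limsup_{n\to\infty}\ \mathbf E\,\big|n^{-1}\|\Gamma_{n\varepsilon}(C)-\Omega\|^2-R^{\rm opt}\big|^2=0. \tag{7}$$

**THEOREM 1.** *Under these assumptions of* [1], *without normality, $n^{-1}\|\Gamma(W)-\Omega\|^2\to R^{\rm opt}$ in the square mean.*

Proof. Up to an additive constant, $N^{-1}\varphi(Nu)$ equals
$$\phi_n(u)=\frac kN\log u+\frac{2n}N\int\log|u-t|\,dF_n(t).$$
Define $\phi$ in the same way from $y$ and $F$, so that $\phi'=\Gamma^{\rm opt}$. Let $V_n$ and $V_\infty$ be the least concave majorants of $\phi_n$ and $\phi$.

Since $\mathbf E\int t\,dF_n$ is bounded, we may pass to subsequences along which $F_n\to F$ and $\int\log(1+t)dF_n\to\int\log(1+t)dF$ almost surely. Then $\phi_n\to\phi$ in $L^1_{\rm loc}$, and $\limsup\phi_n(u_n)\le\phi(u)$ whenever $u_n\to u$. Also $\phi_n(u)\le(k/N)\log u+2\log(1+u)+O(1)$. Hence $\max(\phi_n(u)-pu)\to\max(\phi(u)-pu)$ for each $p>0$. By Legendre duality, $V_n\to V_\infty$ locally uniformly.

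Normal populations with the same matrices $\Sigma$ have the same $F$. For them, Lemma 1 and the above upper limit, applied with one eigenvalue deleted, give $V_\infty=\phi$ on the support of $F$. This equality involves only $y$ and $F$, so it holds in general. Thus the only supergradient of $V_\infty$ at a point $u$ of the support is $\Gamma^{\rm opt}(u)$.

By (6) and concavity, $V_n(t)\le V_n(u_n)+\Gamma(Nu_n)(t-u_n)+L/N$ for all $t>0$. Therefore $\Gamma(Nu_n)\to\Gamma^{\rm opt}(u)$ whenever $u_n$ tends to a point $u$ of the support. Remark 2 and the bound on $\mathbf E\int u^{-6}dF_n$ provide uniform integrability, and so
$$\lim_{\varepsilon\to+0}\limsup_{n\to\infty}\mathbf E\int|\Gamma(Nu)-\Gamma_{n\varepsilon}(u)|^4dF_n(u)=0 .$$
The theorem now follows from (7) and the triangle inequality. □

## Resolvents of the Sample Covariance Matrices

Choose coordinates in which $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)$, and let $u_{iv}$ be the coordinates of $u_i$. For complex $\zeta$ with $\eta=\operatorname{Im}\zeta>0$, denote
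$$G=\sum_i\frac1{\zeta-\ell_i},\qquad z=\frac k\zeta+G,\qquad \Phi=\frac k\zeta+2G,\qquad \Theta=\sum_i\frac{\zeta d_i}{\zeta-\ell_i},$$
$$b=-\operatorname{Im}z=\frac{k\eta}{|\zeta|^2}+\sum_i\frac\eta{|\zeta-\ell_i|^2}.$$
Note that $b\le-\operatorname{Im}\Phi\le2b$, and that $x/|\zeta-x|\le|\zeta|/\eta$ for $x>0$. The next lemma is the usual Schur complement argument [9].

**LEMMA 2.** *For each $v$ there is a random function $z_v=z_v(\zeta)$ such that*
$$\Theta=\sum_v\frac{\omega_v^2}{\omega_v-z_v},\qquad \sum_i\frac{\eta\,\ell_iu_{iv}^2}{|\zeta-\ell_i|^2}=\frac{\omega_v|\operatorname{Im}z_v|}{|\omega_v-z_v|^2}. \tag{8}$$
*For fixed $\zeta$ and $s\ge1$, we have $|z_v-z|\lesssim\sqrt{sb/\eta}+s/\eta$ with probability at least $1-4e^{-s}$. Moreover, $\mathbf E[\operatorname{ind}(\eta b\ge5)\,b/|\operatorname{Im}z_v|]\le3$.*

Proof. Write $W=XX^T$, where $X$ is an $n\times(N-1)$ matrix with independent rows $\mathbf N(0,\omega_v^{-1}I)$. Delete row $v$ to obtain $\tilde X$. Let $\tilde\ell_j$ be the $N-1$ eigenvalues of $\tilde X^T\tilde X$, of which $k$ are zero. The Schur formula gives
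$$\zeta\,[(\zeta I-W)^{-1}]_{vv}=\frac{\omega_v}{\omega_v-z_v},\qquad z_v=\sum_j\frac{g_j^2}{\zeta-\tilde\ell_j},$$
where the $g_j$ are independent standard normal variables, independent of $\tilde X$. This proves (8).

The conditional mean $\tilde z$ of $z_v$ satisfies $|\tilde z-z|\le1/\eta$, by the standard bound for the resolvent trace of a principal minor [9]. Put $\tilde b=-\operatorname{Im}\tilde z$. The coefficients of $g_j^2$ have moduli at most $1/\eta$, and their squared moduli sum to $\tilde b/\eta$. Bernstein's inequality gives the deviation bound.

If $\eta b\ge5$, then $\eta\tilde b\ge4$ and $b\le5\tilde b/4$. When $\eta\tilde b\ge4$, we have $|\operatorname{Im}z_v|=\sum a_jg_j^2$ with $\sum a_j=\tilde b$ and $0\le a_j\le\tilde b/4$. The conditional mean of its reciprocal is
$$\int_0^\infty\prod_j(1+2ta_j)^{-1/2}dt\le\int_0^\infty(1+t\tilde b/2)^{-2}dt=2/\tilde b.\qquad\square$$

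The next lemma is a finite-sample form of the equation of [2]. Its proof uses the change of variables familiar from loop equations [10].

**LEMMA 3.** *Fix $\zeta$, $s\ge1$ and $0<\varepsilon\le1/10$. With probability at least $1-4e^{-s}$,*
$$|\zeta G^2+kG+T-\Theta|\lesssim|\zeta|\Big(\frac s{\varepsilon\eta^2}+\varepsilon b|\Phi|+\frac{|\Phi|}\eta\Big)+\varepsilon|\operatorname{Im}\Theta|. \tag{9}$$

Proof. Condition on $U$ and take $\beta\in\{\pm1,\pm\mathrm i\}$. Move every eigenvalue by the flow $\dot x=\operatorname{Re}[\beta x/(\zeta-x)]$, which consists of diffeomorphisms of $(0,\infty)$. The logarithmic derivative in time of the product of (4) and the Jacobian is $\frac12\operatorname{Re}(\beta\Xi_t)$, where $\Xi_t$ is the value at time $t$ of
$$\Xi=\zeta G^2+(k-2)G+\zeta\sum_i(\zeta-\ell_i)^{-2}+T-\Theta .$$
Hence $\mathbf E\exp\big(\frac12\int_0^\tau\operatorname{Re}(\beta\Xi_t)dt\big)=1$. Take $\tau=\varepsilon\eta^2/|\zeta|$. With probability at least $1-e^{-s}$, there is $t\le\tau$ with $\operatorname{Re}(\beta\Xi_t)\le2s/\tau$.

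Up to time $\tau$, the displacement of $\ell_i$ is at most $\varepsilon\eta$, and is also $O(\varepsilon\eta\ell_i/|\zeta|)$. So $G$ changes by $O(\varepsilon b)$, $\zeta G^2+kG$ by $O(\varepsilon|\zeta|b|\Phi|)$, and $\Theta$ by $O(\varepsilon|\operatorname{Im}\Theta|)$. The terms $-2G$ and $\zeta\sum(\zeta-\ell_i)^{-2}$ remain $O(|\zeta||\Phi|/\eta)$, since $k/|\zeta|\le|\zeta|b/\eta$. The four values of $\beta$ give (9). □

Define
$$w(z)=\sum_v\frac{\omega_v^2}{|\omega_v-z|^2},\qquad Y_t(x)=\sup\{b>0:\ w(x+\mathrm ib)\ge t\},$$
with $\sup\emptyset=0$. The following bound is akin to the comparison of area with half-plane capacity [11].

**LEMMA 4.** *For $t>0$ we have $Y_t\le\sqrt{S/t}$ and $\int Y_t(x)dx\lesssim S/t$.*

Proof. The first bound is immediate. Put $\nu=\sum\omega_v^2\delta_{\omega_v}$. Then
$$w(x+\mathrm ib)\le4\sum_{j\ge0}(2^jb)^{-2}\,\nu[x-2^jb,x+2^jb].$$
So $w(x+\mathrm ib)\ge t$ implies $\nu[x-R,x+R]\ge2^{-j/2}tR^2/16$ for some $j$, with $R=2^jb$.

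Fix $j$. By the Vitali lemma there are disjoint segments with this property, of radii $R_a$, such that any other such segment meets one of them with $R\le2R_a$. The points $(x,b)$ belonging to $j$ therefore lie in rectangles of total area at most $12\cdot2^{-j}\sum R_a^2\lesssim2^{-j/2}S/t$. Sum over $j$. □

## Upper Bounds for the Excess Risk

In this section we choose the scale so that $T=1$. Then $d_i\le1$ and $S\ge1/n$. Denote
$$\mathfrak G=\{\zeta:\ 1\le\eta\le\operatorname{Re}\zeta\le N^{c_1+2}\},\qquad I_i=[\Gamma(\ell_i),d_i].$$

**LEMMA 5.** *Let $c_0$ be a sufficiently large absolute constant and $k\ge L$. With probability $1-O(N^{-20})$ the following statements hold together.*

1. *We have $\operatorname{tr}W^{-1}\le2/k$. For each $i$, $\ell_id_i\le N^{c_1}$, $\Gamma(\ell_i)\le d_i$, and*
$$V(x)\le V(\ell_i)+p(x-\ell_i)+L\qquad(x>0,\ p\in I_i). \tag{10}$$

2. *If $p\in I_i$ and $\zeta=\ell_i+\mathrm i\eta\in\mathfrak G$, then, with an absolute constant $K_1$,*
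$$|p-\operatorname{Re}\Phi|\le K_1(b+L/\eta). \tag{11}$$

3. *If $\zeta\in\mathfrak G$ and $\eta b\ge L$, then*
$$\sum_j\frac{\eta\,\ell_jd_j}{|\zeta-\ell_j|^2}\le6b\,w(z),\qquad \sum_j\frac{\eta\,\ell_j}{|\zeta-\ell_j|^2}\le6b\sum_v\frac{\omega_v}{|\omega_v-z|^2}, \tag{12}$$
$$|\zeta^2\Phi^2-k^2+4\zeta|\lesssim|\zeta|^2b|\Phi|+|\zeta|S/b. \tag{13}$$

Proof. Take $c_0\ge\max(c_1,400)$. The bound on the trace follows from (5) and $\mathbf P(\chi_k^2\le k/2)\le e^{-k/16}$. Lemma 1 gives (10) for $p=d_i$, and so $\Gamma(\ell_i)\le d_i$. For other $p\in I_i$, inequality (10) follows from this case if $x\le\ell_i$, and from (6) if $x>\ell_i$.

By (10) and Lemma 1,
$$\varphi_i(x)-\varphi_i(\ell_i)\le p(x-\ell_i)+2L+2\log(\ell_i/|x-\ell_i|).$$
Average over $x$ between $\ell_i$ and $\ell_i\pm\eta$. The right side becomes $\pm p\eta/2+O(L)$. For real $t\ne0$,
$$\int_0^1\log|1-x/t|\,dx\ge-\frac t{2(1+t^2)}-\frac{O(1)}{1+t^2},$$
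because the integral is bounded below and equals $-1/(2t)+O(t^{-2})$ at infinity. Apply this with $t=\pm(\ell_j-\ell_i)/\eta$ and $t=\mp\ell_i/\eta$. The average of the left side is then at least $\pm\frac\eta2\operatorname{Re}\Phi-O(\eta b)$. This proves (11).

Now apply Lemmas 2 and 3, with $\varepsilon=1/10$ and $s\asymp\log N$, for all $v$ on a grid in $\mathfrak G$ with step $N^{-c}$. Outside an event of probability $N^{-20}$, all sums $\sum g_j^2$ in Lemma 2 are at most $N^{30}$. Then both sides of the deviation bounds have Lipschitz constants $N^{O(1)}$ in $\mathfrak G$, and their right sides are at least $N^{-O(1)}$. For large $c$ the bounds therefore extend to all of $\mathfrak G$.

The choice of $s$ does not depend on $c_0$. So for large $c_0$ the condition $\eta b\ge L$ implies $|z_v-z|\le b/2$ for all $v$. Then (8) gives (12) and $|\Theta|\le2S/b$. Multiplying (9) by $4|\zeta|$ gives (13). □

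**THEOREM 2.** *For every normal population with $\Sigma>0$ and every $k\ge10$,*
$$\mathcal D(\Gamma(W),\Sigma)\lesssim\min\{1,\ (L/k)^{2/3},\ LN^{1/3}k^{-4/3}\}. \tag{14}$$

Proof. Put $\Delta_i=d_i-\Gamma(\ell_i)$, so that $S\mathcal D=\mathbf E\sum\Delta_i^2$. By Remark 2 and (5), $\mathbf E(\sum\Delta_i^2)^2\lesssim N^4$. An event of probability $O(N^{-20})$ thus contributes $O(N^{-7})$ to $\mathcal D$ and may be ignored. On the event of Lemma 1 we have $0\le\Delta_i\le d_i$, so $\mathcal D\lesssim1$.

Let $\alpha>0$ be a small absolute constant. If $L>\alpha^2k$, the last bound already gives (14). We assume $L\le\alpha^2k$ and work on the event of Lemma 5.

Put $K=\max(6,4K_1)$. Discard the indices with $d_i<N^{-2}$ or $\Delta_i<KL/\ell_i$. They contribute at most $N^{-3}+KL\sum d_i/\ell_i$, whose expectation is $O(LS/k)$ by (5).

To each remaining index attach the point
$$\zeta=\ell_i+\mathrm i\eta\in\mathfrak G,\qquad \eta=KL/\Delta_i .$$
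Inequality (11) at the ends of $I_i$ gives $\Delta_i\le2K_1(b+\Delta_i/K)$. Hence at this point
$$\Delta_i\le Kb,\qquad \eta b\ge L,\qquad |p-\operatorname{Re}\Phi|\le2K_1b\quad(p\in I_i). \tag{15}$$

*Reduction to an integral.* Let $J_i$ be the middle third of $I_i$. For a set $\mathfrak I$ of remaining indices,
$$\sum_{j\in\mathfrak I}\Delta_j^2=3\int_0^\infty H(p)dp,\qquad H(p)=\sum_{j\in\mathfrak I,\ p\in J_j}\Delta_j .$$
Let $\ell^*(p)$ be the largest maximum point of $V(x)-px$, and put $x(p)=\frac12(p+k/\ell^*(p))$. Since $\ell^*$ does not increase,
$$x(p')-x(p)\ge(p'-p)/2\qquad(p'>p). \tag{16}$$
If $p\in J_j$, then (10) with slopes $p\pm\Delta_j/3$ gives $|\ell^*(p)-\ell_j|\le3L/\Delta_j\le\ell_j/2$.

Fix $p$ with $H(p)>0$. Let $i$ be the index of the largest term of $H(p)$, and let $\zeta$ be its attached point. For any other term $j$, add (10) for $i$, with $x=\ell_j$ and slopes $p\pm\Delta_i/3$, to (10) for $j$, with $x=\ell_i$ and slope $p$. This gives $|\ell_j-\ell_i|\le6L/\Delta_i\le\eta$.

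The number of terms is therefore at most $2\eta b$. Each has $\ell_jd_j\gtrsim p\,\ell^*(p)$, so by (12) their number is also $\lesssim\eta b\,w(z)/(p\,\ell^*(p))$. Further, $2z=\Phi+k/\zeta$ and $|k/\zeta-k/\ell^*(p)|\lesssim k\eta/|\zeta|^2\le b$. Together with (15), this yields
$$|\operatorname{Re}z-x(p)|\lesssim b,\qquad w(z)\asymp w(x(p)+\mathrm ib),\qquad |z|\gtrsim k/\ell_i . \tag{17}$$
Consequently
$$H(p)\lesssim Lb\,\min\Big\{1,\frac{w(x(p)+\mathrm ib)}{p\,\ell^*(p)}\Big\}. \tag{18}$$

*Eigenvalues $\ell_i\le\alpha^2k^2$.* At the point $\ell_i(1+\mathrm i\alpha)\in\mathfrak G$ we have $|G|\le2\alpha^{-1}\operatorname{tr}W^{-1}\le4\alpha k/\ell_i$. So (11) gives $|d_i-k/\ell_i|\lesssim\alpha k/\ell_i$, and $d_i\ge k/(2\ell_i)$ for small $\alpha$. The indices with $\Delta_i^2\le4K^2kL/\ell_i^2$ thus contribute $O(L\sum d_i/\ell_i)$ once more.

Let $\mathfrak I$ consist of the other indices in this range. At their attached points $k\eta/\ell_i^2\le b/4$, by (15). At most $\frac12\ell_i\operatorname{tr}W^{-1}\le k/4$ eigenvalues lie below $\ell_i/2$. These eigenvalues and the term $k\eta/|\zeta|^2$ account for at most half of $b$. So the left side of the second inequality in (12) is at least $\ell_ib/4$. Splitting its right side at $\omega_v=|z|/2$, we get
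$$\ell_i\lesssim|z|^{-2}+w(z)/|z| .$$
By (17), the first term is $O(\alpha^2\ell_i)$. Hence $w(z)\gtrsim k$, that is, $b\le Y_{ck}(x(p))$ for an absolute $c>0$. Now (16), (18) and Lemma 4 give $\int H\lesssim LS/k$.

*Eigenvalues in $(\lambda,2\lambda]$, where $\lambda=2^m\alpha^2k^2$, $m\ge0$.* Let $\mathfrak I$ be such a block. We claim that
$$\int H\lesssim L(S/\lambda)^{2/3}\qquad\text{and}\qquad\int H\lesssim SL^{2/3}\lambda^{-1/3}. \tag{19}$$

Consider $p\in[P,2P]$ and put $t=P\lambda$. By (18), $H(p)\lesssim L\sum_{j\ge0}2^{-j}Y_{2^{-j}t}(x(p))$. With $\gamma=(S/\lambda)^{1/3}$, Lemma 4 and (16) give
$$\int_P^{2P}H\lesssim L\sum_{j\ge0}\min\Big\{\frac St,\ 2^{-j/2}P\sqrt{\frac St}\Big\}\lesssim L\gamma^2\min\Big\{\Big(\frac P\gamma\Big)^{1/2},\Big(\frac\gamma P\Big)^{1/4}\Big\}.$$
For the last expression we bounded each minimum by the geometric mean. Summation over dyadic $P$ proves the first bound in (19). It implies the second if $\lambda>\alpha L/S$.

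Let $\lambda\le\alpha L/S$. At the attached point, the last term of (13) is $O(\alpha\eta)$. Also, by (15),
$$0\ge2\operatorname{Im}(\zeta G)=\operatorname{Im}(\zeta\Phi)=\ell_i\operatorname{Im}\Phi+\eta\operatorname{Re}\Phi\ge-O(\lambda b).$$
For small $\alpha$, the imaginary part of (13) therefore gives
$$\eta\lesssim\lambda^2b|\Phi|\lesssim\lambda^2b(p+b).$$
On the other hand $\Delta_i\le\min(3p,Kb)$, so $\eta\gtrsim L/\min(p,b)$. It follows that $b\gtrsim b_P=(\gamma_1^3/P)^{1/2}$, where $\gamma_1=(L/\lambda^2)^{1/3}$. By (18) and (16),
$$\int_P^{2P}H\lesssim\frac L{P\lambda}\sum_v\omega_v^2\int_P^{2P}\frac{dp}{|x(p)-\omega_v|+b_P}\lesssim\frac{LS}{P\lambda}\log\Big(1+\Big(\frac P{\gamma_1}\Big)^{3/2}\Big).$$
The sum over dyadic $P$ is $O(LS/(\lambda\gamma_1))$. This proves (19).

Summing (19) over the blocks and using $S\ge1/n$, we obtain
$$\mathcal D\lesssim L/k+\min\{Ln^{1/3}k^{-4/3},\ (L/k)^{2/3}\},$$
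which implies (14). □

For $k<10$ the zero estimator has $\mathcal D\le1$. Thus the upper bound in (2) holds for all $N>n$.

## Lower Bounds for the Excess Risk

Fix an estimator with $\rho=\sup_\Sigma\mathcal D(\widehat\Omega,\Sigma)<\infty$. We start with the classical reduction by invariance; compare [12].

**Remark 3.** There is a vector function $h(\boldsymbol\ell)$ such that $\mathbf E|h(\boldsymbol\ell)-d|^2\le\rho S$ for every $\Sigma$, where $d=(d_i)$.

Indeed, rotate $\Sigma$ by a Haar matrix and give the eigenvectors random signs. Then $U$ has the Haar law and is independent of $(\boldsymbol\ell,U^T\Omega U)$. Given $\boldsymbol\ell$, the off-diagonal entries of $U^T\Omega U$ have mean zero. So $\rho S\ge\mathbf E\sum(u_i^T\widehat\Omega u_i-d_i)^2$. By Jensen's inequality we may take for $h_i$ the Haar average of $u_i^T\widehat\Omega u_i$.

**LEMMA 6.** *For all $N>n$ we have $\rho\gtrsim1/k$.*

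Proof. Write $W=XX^T$ with $N-1$ independent columns. Let the last $n-1$ rows of $X$ be $Z/\varepsilon$ and the first row be $\beta^TZ+\omega^{-1/2}g^T$, where $Z$ and $g$ are standard normal. Then $\Omega_{11}=\omega$. Draw $\beta\sim\mathbf N(0,tI)$, and let $\omega$ equal $1$ or $1+k^{-1/2}$ with equal probabilities.

Given $Z$ and $\omega$, the first row has covariance $\omega^{-1}I+tZ^TZ$, and $Z^TZ$ has a kernel of dimension $k$. As $t\to\infty$, the conditional Kullback divergence between the two cases tends to a limit not exceeding $1/4$. Fix $t$ so that the total variation distance between the two laws of $X$ is at most $1/2$. This distance does not depend on $\varepsilon$. Then $|\widehat\Omega_{11}-\omega|\ge\frac12k^{-1/2}$ with probability at least $1/4$.

As $\varepsilon\to0$, both $\Omega$ and $W^{-1}$ tend to positive multiples of $e_1e_1^T$. Hence $S\to\omega^2\le4$, and $\|\Omega^\circ-\Omega\|^2/S\to0$ boundedly. The lemma follows. □

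The stronger bounds come from populations near the threshold at which an eigenvalue separates from the rest of the spectrum [13]. Let $k\le n$ and
$$\Omega=I+\theta\Pi,\qquad \omega=1+\theta>1,$$
where $\Pi$ projects onto the first $r$ coordinates. Denote
$$A=U^T\Pi U,\qquad \delta_i=\mathbf E(A_{ii}\mid\boldsymbol\ell)=r\,\mathbf E(u_{i1}^2\mid\boldsymbol\ell).$$
Then $d_i=1+\theta A_{ii}$.

**LEMMA 7.** *We have $\delta_1\ge\dots\ge\delta_n$. Let $B$ be a set of indices determined by $\boldsymbol\ell$, with $\mu=\sum_B\delta_i>0$ and $\max_B\delta_i\le\mu/(4r)$. Then*
$$\sum_{i\in B}\operatorname{var}(A_{ii}\mid\boldsymbol\ell)\ge\frac{\mu^2}{4r|B|}.$$

Proof. All expectations here are conditional on $\boldsymbol\ell$. Let $\partial_{ij}$ be the derivative along the rotation $\dot u_i=u_j$, $\dot u_j=-u_i$, and put $c_{ij}=\theta(\ell_i-\ell_j)$. By (4), $\mathbf E\,\partial_{ij}f=c_{ij}\mathbf E\,A_{ij}f$ for smooth $f$. Replacing $f$ by $A_{ij}f$, we get
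$$\mathbf E\,\psi_{ij}f=\mathbf E\,A_{ij}\partial_{ij}f,\qquad \psi_{ij}=A_{ii}-A_{jj}+c_{ij}A_{ij}^2 .$$
The case $f=1$ gives $\mathbf E\psi_{ij}=0$ and the ordering of the $\delta_i$. For distinct $i,j,l$, the two identities give $\mathbf E\,\psi_{ij}A_{ii}=2\mathbf EA_{ij}^2$ and
$$\mathbf E\,\psi_{ij}\psi_{il}=2\mathbf EA_{ij}^2+2c_{il}\mathbf EA_{il}A_{ij}A_{jl}=2\mathbf EA_{jl}^2,$$
$$\mathbf E\,\psi_{ij}^2=2\mathbf E(A_{ii}-A_{jj})^2-4\mathbf EA_{ij}^2\le2\mathbf E(A_{ii}^2+A_{jj}^2).$$

With all indices in $B$, put
$$Q=\sum_{i,j}\mathbf EA_{ij}^2,\qquad Q'=\sum_{i\ne j}\mathbf EA_{ij}^2,\qquad \psi_i=\sum_{j\ne i}\psi_{ij}.$$
Let $\mathcal V$ be the sum of the variances. Then $\sum\operatorname{cov}(A_{ii},\psi_i)=2Q'$ and $\sum\mathbf E\psi_i^2\le4|B|Q$. By the Cauchy inequality, $\mathcal V\ge Q'^2/(|B|Q)$.

Since $A$ has rank $r$, we have $Q\ge\mu^2/r$. Therefore $Q-Q'=\mathcal V+\sum_B\delta_i^2\le\mathcal V+Q/4$. So either $\mathcal V\ge Q/4$ or $Q'\ge Q/2$. In both cases $\mathcal V\ge Q/(4|B|)$. □

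Denote
$$a=(\sqrt N-\sqrt n)^2\asymp k^2/n,\qquad \omega_c=(1-\sqrt{n/N})^{-1}\asymp n/k .$$
For $\zeta=a(1-\sigma^2)$, the roots of $\zeta z^2-(k+\zeta)z+N$ are $z_\pm=Z(\pm\sigma)$, where
$$Z(\sigma)=\frac12+\frac k{2a}\cdot\frac{1+\sigma\sqrt{1-(a/k)^2(1-\sigma^2)}}{1-\sigma^2}.$$
Here $a/k<1/5$ and $Z(0)=\omega_c$. In a disc $|\sigma|\le c_2$ of small absolute radius, $Z$ is real on the real axis and $\operatorname{Re}Z'\asymp|Z'|\asymp\omega_c$.

Take $\sigma=\sigma_1-\mathrm i\sigma_2$ in this disc, with $\sigma_1,\sigma_2>0$, and put $b_0=-\operatorname{Im}z_+$. Then
$$\eta=2a\sigma_1\sigma_2,\quad b_0\asymp\operatorname{Im}z_-\asymp\omega_c\sigma_2,\quad |z_+-z_-|\asymp\omega_c|\sigma|,\quad \eta b_0\asymp k\sigma_1\sigma_2^2. \tag{20}$$

**LEMMA 8.** *There is an absolute constant $K_2$ with the following property. If $r\ge k^2/n$ and $k\sigma_1\sigma_2^2\ge K_2r$, then $\eta b_0\ge10$ and, for any $\omega$, with probability at least $0.99$ both $z$ and $z_1$ lie within $b_0/2$ of $z_+$.*

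Proof. First let $\Omega=I$. Then $T=n$ and $\Theta=\zeta G$, so the left side of (9) is $|\zeta||z-z_+||z-z_-|$. Let $m$ and $M$ be the smaller and the larger of $|z-z_\pm|$.

We have $M\gtrsim\omega_c|\sigma|\gtrsim b_0$, and $M\gtrsim1$ because $|\sigma|\ge k/n$. As $\Phi=(z-z_+)+(z-z_-)+1$, we get $|\Phi|\lesssim M$. Since $|\zeta|\le k$, we have $\eta\le|\zeta|b$, and so $|\operatorname{Im}\Theta|\le|\zeta|b+\eta|\Phi|\lesssim|\zeta|bM$. Lemma 3 with $s=10$ gives
$$m\lesssim\varepsilon b+\frac1\eta+\frac1{\varepsilon\eta^2b_0}.$$
Choosing $\varepsilon$ small and then $K_2$ large, we make $m/(b+b_0)$ smaller than any prescribed constant. But $|z-z_-|\gtrsim b+b_0$. Hence $m=|z-z_+|\le b_0/8$.

Now multiply $r$ rows of $X$ by $\omega^{-1/2}$. By the bound for minors used in Lemma 2, this changes $z$ by at most $2r/\eta\le b_0/8$. Lemma 2 with $s=10$ gives $|z_1-z|\le b_0/4$ for large $K_2$. The exceptional probability is at most $8e^{-10}$. □

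**THEOREM 3.** *For all $N>n$,*
$$\rho(n,N)\gtrsim\min\{k^{-2/3},\ N^{1/3}k^{-4/3}\}.$$

Proof. Take $r=\lceil k^2/n\rceil$ and $\omega=\omega_c$. Put $\varepsilon=(K_3r/k)^{1/3}$, with a large constant $K_3$. By Lemma 6 we may assume that $1/k$ and $k/n$, and hence $\varepsilon$, are smaller than any required constant. Then $S\asymp r\theta^2$.

Let $\kappa$ be a small constant, chosen before $K_3$. Consider the three points
$$\zeta=a(1+\varepsilon^2\xi),\qquad \xi\in\{\mathrm i,\ 1+\mathrm i\kappa,\ 3+\mathrm i\kappa\}.$$
They have $\sigma_2\asymp\varepsilon$ and $\sigma_1\asymp\varepsilon\operatorname{Im}\xi$, so Lemma 8 applies if $\kappa K_3$ is large. On its event, $b$, $|\operatorname{Im}z_1|$ and $|\omega-z_1|$ are all of order $\varepsilon\omega_c$.

Write $\ell_i=a(1+\varepsilon^2t_i)$ and $P_\xi(t)=\operatorname{Im}\xi/|\xi-t|^2$. We claim that, with probability at least $1/2$, the sums
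$$\frac1{k\varepsilon^3}\sum_iP_\xi(t_i),\qquad \frac1{r\varepsilon}\sum_i\frac{\ell_i}a\,\delta_iP_\xi(t_i) \tag{21}$$
are $\lesssim1$ at $\xi=\mathrm i$ and $\gtrsim1$ at the other two points, with constants independent of $\kappa$ and $K_3$.

For the first sum, use $\sum P_\xi(t_i)=a\varepsilon^2b-O(k\varepsilon^4)$. By (8), the second sum equals
$$\varepsilon\,\mathbf E\Big(\frac{\omega|\operatorname{Im}z_1|}{|\omega-z_1|^2}\ \Big|\ \boldsymbol\ell\Big).$$
With probability at least $0.98$, the event of Lemma 8 has conditional probability at least $1/2$, which gives the lower bound. The upper bound holds with probability at least $0.98$ by the last statement of Lemma 2, Lemma 8 and Markov's inequality. This proves the claim.

Let $B_j=\{i:|t_i-j|\le1/2\}$ for $j=1,3$. For $|t-j|>1/2$ we have $P_{j+\mathrm i\kappa}(t)\lesssim\kappa P_{\mathrm i}(t)$. So for a small fixed $\kappa$, the bounds on (21) give
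$$|B_j|\asymp K_3r,\qquad \sum_{B_j}\delta_i\asymp r\varepsilon\qquad(j=1,3),$$
with constants independent of $K_3$.

By the ordering in Lemma 7, each $\delta_i$ in $B_3$ is at most the average over $B_1$, which is $O(\varepsilon/K_3)$. For a large fixed $K_3$, Lemma 7 applies to $B_3$ and bounds the sum of variances below by a multiple of $\varepsilon^2$. By Remark 3,
$$\rho\gtrsim\theta^2\varepsilon^2/S\asymp r^{-1/3}k^{-2/3}.$$
This is the required bound. □

## Uniformly Unimprovable Estimators of the Inverse Covariance Matrices

It remains to show that the logarithm is necessary when $k$ is small. An estimator that is accurate for $\Omega=I$ can react to a large eigenvalue of $\Omega$ only when the likelihood ratio is very large. This is the mechanism of the constrained risk inequality of Brown and Low [14]. We control the likelihood ratio by its second moment, as in [15], and by an analogue of the relation between information and quadratic risk in [16].

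**THEOREM 4.** *If $k\le n^{1/4}$, then $\rho(n,N)\asymp\min\{1,(k^{-1}\log N)^{2/3}\}$.*

Proof. Only the lower bound is needed. Put $r=1$ and
$$\varepsilon=\kappa\min\{1,(k^{-1}\log n)^{1/3}\},\qquad \omega^*=Z(\varepsilon),\qquad M=n/k^2\ge\sqrt n,$$
where $\kappa$ is a small constant. By Theorem 3 we may assume that $n$ and $k$ are large and $k\varepsilon^3\ge K_2$. We may also assume $\rho\le\varepsilon^2$. Note that $\omega^*-\omega_c\asymp\varepsilon\omega_c$.

Let $\mathbf E_\omega$ and $\mathbf P_\omega$ refer to $\Omega=I+\theta vv^T$, with $v$ uniform on the unit sphere, so that $A_{ii}=(u_i^Tv)^2$. The likelihood ratio of $W$ with respect to $\Omega=I$ is
$$\Lambda_\omega=\omega^{(N-1)/2}\int e^{-\theta v^TWv/2}dv .$$
Let $\omega_c\le\omega\le\omega^*$ and $\mathbf 1=(1,\dots,1)$. By Remark 3,
$$\theta^2\,\mathbf E_\omega\Big[\operatorname{ind}(\Lambda_\omega<M)\sum A_{ii}^2\Big]\le2\mathbf E_\omega|h-d|^2+2M\,\mathbf E_1|h-\mathbf 1|^2\le2\rho(S+Mn).$$
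Since $S+Mn\lesssim\theta^2$, this gives
$$\mathbf E_\omega\Big[\operatorname{ind}(\Lambda_\omega<M)\sum A_{ii}^2\Big]\lesssim\rho. \tag{22}$$
We show that the left side is $\gtrsim\varepsilon^2$ at $\omega=\omega^*$.

Apply Lemma 8 with $\sigma_1=\varepsilon$ and $\sigma_2^2=K_2/(k\varepsilon)$. By (8), the Cauchy inequality and $\ell_i/|\zeta-\ell_i|\le|\zeta|/\eta$, on its event
$$\frac{\omega_c}{b_0}\lesssim\sum_i\frac{\eta\,\ell_iA_{ii}}{|\zeta-\ell_i|^2}\le|\zeta|\Big(\frac b\eta\sum A_{ii}^2\Big)^{1/2}.$$
In view of (20), with $\mathbf P_{\omega^*}$-probability at least $0.99$,
$$\sum A_{ii}^2\gtrsim\frac{\omega_c^2\,\eta}{a^2b_0^3}\asymp\frac\varepsilon{k\sigma_2^2}\asymp\varepsilon^2. \tag{23}$$

Next define $\Psi(t)=t\log t$ for $t\le M$ and $\Psi(t)=t\log M+t-M$ for $t>M$. Put $\mathcal I(\omega)=\mathbf E_1\Psi(\Lambda_\omega)$. Then
$$\mathbf P_\omega(\Lambda_\omega\ge M)\log M-1\le\mathcal I(\omega)\le\log\mathbf E_1\Lambda_\omega^2. \tag{24}$$

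Let $q$ be the scalar product of two independent copies of $v$. Its density is at most $\sqrt n\,(1-q^2)^{(n-3)/2}$. The Wishart Laplace transform and the substitution $q^2=t/(1+t)$ give
$$\mathbf E_1\Lambda_{\omega_c}^2=\mathbf E\Big(1-\frac nNq^2\Big)^{-(N-1)/2}\le\sqrt n\int_0^\infty\frac{(1+t)^{k/2}}{(1+kt/N)^{N/2}}\frac{dt}{\sqrt t}.$$
As $N\ge2k$, the first fraction in the integral is at most $(1-t^2/(2+t)^2)^{k/2}$. So the integral is $O(k^{-1/4})$. For $k\le n^{1/4}$ we have $\sqrt n\,k^{-1/4}\le M^{7/8}$, and therefore
$$\mathcal I(\omega_c)\le\tfrac78\log M+O(1). \tag{25}$$

The derivative $\mathcal I'(\omega)$ equals the derivative of $\mathbf E_{\omega'}\Psi'(\Lambda_\omega)$ in $\omega'$ at $\omega'=\omega$. The function $\Psi'(\Lambda_\omega)=1+\log\min(\Lambda_\omega,M)$ is Lipschitz in $W$ and smooth outside a null set, so we may differentiate under the expectation. Writing $W=\Omega^{-1/2}W_0\Omega^{-1/2}$ with a standard Wishart matrix $W_0$, we have
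$$\frac{\partial W}{\partial\omega}=-\frac{vv^TW+Wvv^T}{2\omega},\qquad \nabla_W\log\Lambda_\omega=-\frac\theta2\sum_i\delta_iu_iu_i^T .$$
Hence
$$\mathcal I'(\omega)=\frac\theta{2\omega}\,\mathbf E_\omega\Big[\operatorname{ind}(\Lambda_\omega<M)\sum_i\ell_i\delta_i^2\Big].$$

Given $W$ and all $u_j^Tv$ with $j\ne1,i$, the polar angle $t$ of $(u_1^Tv,u_i^Tv)$ has density proportional to $\exp(-\beta\sin^2t)$, where $\beta\sin^2t=\frac\theta2(\ell_i-\ell_1)A_{ii}$. The mean of $\beta\sin^2t$ is bounded uniformly in $\beta\ge0$. So $(\ell_i-\ell_1)\delta_i\lesssim1/\theta$. Since $\sum\delta_i=1$,
$$\sum\ell_i\delta_i^2\le\frac{2k}\omega\sum\delta_i^2+\frac{(\omega\ell_1-2k)_+}\omega+\frac{O(1)}\theta .$$
By (5), $\omega\ell_1$ is at most a $\chi^2_k$ variable, so $\mathbf E_\omega(\omega\ell_1-2k)_+\le1$. Jensen's inequality and (22) now give $\mathcal I'(\omega)\lesssim(k\rho+1)/\omega_c$.

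Integrating, and using (25) and $\rho\le\varepsilon^2$, we obtain
$$\mathcal I(\omega^*)\le\tfrac78\log M+O(1+\kappa^3\log n).$$
For small $\kappa$ and large $n$, (24) gives $\mathbf P_{\omega^*}(\Lambda_{\omega^*}\ge M)\le0.9$. Thus (23) and $\Lambda_{\omega^*}<M$ hold together with probability at least $0.09$. By (22), $\rho\gtrsim\varepsilon^2$. □

**Example.** Let $N-n=N^{\beta+o(1)}$ with $0<\beta\le1$. By (2), $\rho(n,N)=N^{-2\beta/3+o(1)}$ for $\beta\le1/2$, and $\rho(n,N)=N^{-(4\beta-1)/3+o(1)}$ for $\beta\ge1/2$.

**Corollary.** Consider any sequence of normal problems with $N>n$. Estimators with $\sup_{\Sigma>0}\mathcal D(\widehat\Omega,\Sigma)\to0$ exist if and only if $(N-n)/\log N\to\infty$. In that case the estimator (6) has this property.

Sufficiency is Theorem 2. If $k/\log N$ is bounded along a subsequence, then along a further subsequence either $N$ is bounded or $k\le n^{1/4}$. Theorem 3 or Theorem 4, respectively, keeps $\rho(n,N)$ away from zero.
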